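# Conditions for almost sure non-convergence of mutual reinforcement learning in repeated prisoner's dilemma with unbounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with unbounded memory take turns solving the Bellman optimality equation against each other in the repeated prisoner's dilemma, starting from a strategy whose actions are drawn independently and identically at all histories. We prove that this process almost surely does not converge if the discount factor satisfies $\gamma^2>(P-S)/(T-P)$ and $\gamma>(T-R)/(R-S)$. Patient players meet both conditions whenever $2P<T+S<2R$. In such games, any periodic play that gives both players more than $P$ keeps reappearing, for arbitrarily long stretches and with non-vanishing probability, once $\gamma$ is close enough to $1$. For $\gamma<(P-S)/(T-P)$, random strategies with sufficiently little cooperation lead to All-$D$ instead. We also find the exact range of $\gamma$ in which learning converges from every deterministic initial strategy.

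## 1. Introduction

In the prisoner's dilemma, defection is dominant although both players prefer mutual cooperation. When the game is repeated and the players are patient, the folk theorem supplies a large set of equilibria [1]. It does not say which of them players will find, or whether they will find any.

Usui and Ueda [2] approached this question with a process in which the players alternately learn an optimal strategy against each other. They showed that All-$D$, Grim and Win-stay Lose-shift (WSLS) are generically its only symmetric fixed points among deterministic memory-one strategies. Meylahn and Janssen [3] computed the memory-one best-response graphs, and Ueda [4] found further equilibria with memory two. Meylahn [5] showed that the memory-one game is weakly acyclic, so that decentralized Q-learning [6] converges in it, and analyzed the basins of attraction. Recent work treats the local stability of equilibria [7] and their selection by exploring learners [8, 9]. We know of no earlier result on where the process of Ref. [2] goes from a typical strategy with long memory.

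Failures of convergence are known in other settings. They arise when the payoff matrix is large and random [10, 11], when learning is noisy [8, 12], and when Bayesian players must predict each other [13]. None of these mechanisms is present when two players optimize exactly in a fixed prisoner's dilemma.

Here we remove the bound on memory and draw the initial strategy at random. Our main result is that **patient learners almost surely reach no equilibrium**, provided that $2P<T+S<2R$. This class contains every donation game. For the payoffs used in Ref. [2], the result holds for all $\gamma>1/2$. In every late game, the learner makes a profitable change to her first move with probability bounded away from zero. Almost surely, the observed play does not converge to that of any pair of deterministic finite-memory strategies. The instability also appears with large finite memory $n$, for a number of games proportional to $n$, when the learners use a large fixed number of Bellman iterations.

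Two tools are borrowed. The independence of subtrees is the basis of the theory of recursive distributional equations [14]. The reduction to one-shot games with continuation payoffs is that of Abreu, Pearce and Stacchetti [15].

Section 2 defines the process. Section 3 treats random initial strategies with unbounded memory, and Section 4 treats finite memory. Section 5 lists what remains open. Appendix A determines when learning converges from every initial strategy.

## 2. Model

Players $1$ and $2$ choose $C$ or $D$ in each round. The set of outcomes is $\Omega=\{CC,CD,DC,DD\}$, with the action of player $1$ written first. The payoffs $r_1$ of these outcomes are $(R,S,T,P)$ and the payoffs $r_2$ are $(R,T,S,P)$, where $T>R>P>S$ and $2R>T+S$. We put

$$
g:=\frac{T-R}{T-P},\qquad \ell:=\frac{P-S}{T-P},
$$

and rescale so that $(R,S,T,P)=(1-g,-\ell,1,0)$. The discount factor satisfies $0<\gamma<1$, and $A:=1/(1-\gamma)$. A *play* is an infinite sequence $\pi=\omega_0\omega_1\cdots$ of outcomes. It gives player $i$ the payoff $U_i(\pi)=\sum_k\gamma^kr_i(\omega_k)$.

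A *history* is a finite word $h$ over $\Omega$, and $|h|$ is its length. Histories form a tree with root $\emptyset$. A *strategy* assigns an action to every history.

Let $x_0$ be the initial strategy of player $2$. In game $t\ge1$, the learner $a(t)$ is player $1$ for odd $t$ and player $2$ for even $t$. She learns a strategy $x_t$ against $x_{t-1}$. Let $e_t$ be the outcome in which only $a(t)$ cooperates, so that $\{e_t,e_{t-1}\}=\{CD,DC\}$. With $V_t(h):=\max_\sigma Q_t(\sigma,h)$, the Bellman optimality equation is

$$
\begin{aligned}
Q_t(C,h)&=-\ell+\gamma V_t(h\,e_t), & Q_t(D,h)&=\gamma V_t(h\,DD) &&\text{if }x_{t-1}(h)=D,\\
Q_t(C,h)&=1-g+\gamma V_t(h\,CC), & Q_t(D,h)&=1+\gamma V_t(h\,e_{t-1}) &&\text{if }x_{t-1}(h)=C.
\end{aligned}\tag{1}
$$

Its unique bounded solution satisfies $0\le V_t\le A$. In *exact learning*, $x_t(h)$ maximizes $Q_t(\cdot,h)$, and ties are resolved in favor of $D$. Learning is exact unless we say otherwise.

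The *play from $h$ in game $t$* is the continuation that $x_{t-1}$ and $x_t$ generate after $h$. If no history is named, $h=\emptyset$. Learning *converges* if, for every $h$, both sequences $x_{2k}(h)$ and $x_{2k+1}(h)$ are eventually constant. The limit is then a subgame perfect equilibrium.

Except in Appendix A, the actions $x_0(h)$ are independent, and each is $C$ with probability $p\in(0,1)$. The case $p=1/2$ is the uniform distribution on strategies. There is no other randomness. Since Eq. (1) looks only forward, the process has the following property.

**(I)** The sequence $(x_t(h),V_t(h))_{t\ge1}$ is a measurable function of the restriction of $x_0$ to the subtree at $h$, and the function is the same for every $h$.

Disjoint subtrees therefore carry independent copies of the whole process.

For Section 4 we also allow small errors. By *$\varepsilon$-learning* we mean any rule that satisfies (I) and $Q_t(x_t(h),h)\ge V_t(h)-\varepsilon$ for all $t$ and $h$. Summing along the play $\pi$ from $h$ in game $t$ gives

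$$
V_t(h)-\varepsilon A\le U_{a(t)}(\pi)\le V_t(h).\tag{2}
$$

## 3. Results

Our main result is the following.

**Theorem 1.** *Suppose that*

$$
\gamma^2>\frac{P-S}{T-P}\qquad\text{and}\qquad\gamma>\frac{T-R}{R-S}.\tag{3}
$$

*There is $c_*>0$, depending only on the payoffs and $\gamma$, such that the following hold for every $p\in(0,1)$.*

*(a) Almost surely, learning does not converge.*

*(b) For all large $t$ and every history $h$, with probability at least $c_*$,*

$$
x_t(h)\ne x_{t-2}(h)\qquad\text{and}\qquad V_t(h)-Q_t(x_{t-2}(h),h)\ge c_*.
$$

*(c) Almost surely, the play in game $t$ does not converge, round by round, to an eventually periodic play.*

Every pair of deterministic finite-memory strategies, or of finite automata, generates an eventually periodic play. Part (c) therefore excludes the plays of All-$D$, Grim and WSLS, among others.

In Sections 3.1–3.6 we assume the weaker conditions

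$$
\gamma>\ell\qquad\text{and}\qquad\gamma>\frac{T-R}{R-S}.\tag{4}
$$

With $\Delta:=(1+\ell)/(1+\gamma)$, they are equivalent to $\gamma\Delta>\ell$ and $\gamma\Delta>g$. Put $w:=\gamma$ if $\gamma^2>\ell$, and $w:=1$ otherwise. Define

$$
\eta:=\tfrac14\min\{g,\ \ell,\ \gamma w-\ell,\ \gamma\Delta-\ell,\ \gamma\Delta-g\}>0,\qquad\varepsilon_0:=\eta/A.
$$

Fix $L\ge1$ with $\gamma^LA\le\eta$. We prove Lemmas 1–6 and Theorem 1(a),(b) for $\varepsilon$-learning with any $\varepsilon\le\varepsilon_0$.

### 3.1. Quiet subtrees

We call $h$ *quiet* in game $t$ if $V_t(h)\le\eta$. Equation (1) gives four facts.

- **(F1)** If $x_{t-1}(h)=C$, then $V_t(h)\ge1$. If $x_{t-1}(h\,DD)=C$, then $V_t(h)\ge\gamma$, whatever $x_{t-1}(h)$ is.
- **(F2)** If $h\,CC$ and $h\,e_t$ are quiet in game $t$, then $x_t(h)=D$.
- **(F3)** If $x_{t-1}(h)=D$, $V_t(h\,e_t)\ge w$ and $V_t(h\,DD)\le2\eta$, then $x_t(h)=C$.
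- **(F4)** If $x_{t-1}(hv)=D$ for all $|v|<L$, then $h$ is quiet in game $t$.

In (F2) and (F3), the stated action is better by at least $2\eta>\varepsilon$.

A sequence of events $E_t$ is *persistent* if $\liminf_{t\to\infty}\Pr(E_t)>0$. By (I), imposing persistent events on a fixed finite number of disjoint subtrees gives a persistent event again. We use this repeatedly.

A play $\pi$ is *recurrent* if, for every $m$, the following events are persistent: in every game $s\in[t,t+m]$, the play agrees with $\pi$ in its first $m$ rounds.

**Lemma 1.** *For every $m$, the events "the root is quiet in all games $s\in[t,t+m]$" are persistent. The play $(DD)^\infty$ is recurrent. The lower bounds on the probabilities do not depend on $p$.*

*Proof.* Let $k\ge L$ and $t>k$. Cover $[0,A]^{k+m+1}$ by $\lceil A/\eta\rceil^{k+m+1}$ cubes of side $\eta$. One cube contains the vector $(V_s(\emptyset))_{t-k\le s\le t+m}$ with probability at least $\rho:=\lceil A/\eta\rceil^{-(k+m+1)}$. With probability at least $\rho^{4^k}$, it contains the vectors of all histories of length $k$.

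On this event, we claim that for $0\le j\le k$ and $s\in[t-k+j,t+m]$, the values $V_s(h)$ with $|h|=k-j$ are at most $\gamma^jA$ and differ from each other by at most $\eta$. This holds for $j=0$. Suppose it holds for some $j<k$, and let $|h|=k-j-1$. In every game $s\in[t-k+j,t+m]$, defection at $h$ is better by at least $\min\{g,\ell\}-\gamma\eta>\varepsilon$, so $x_s(h)=D$. From one game later on, the opponent also defects at $h$, and $V_s(h)=\gamma V_s(h\,DD)$. This proves the claim.

Thus, in all games $s\in[t,t+m]$, we have $V_s(\emptyset)\le\gamma^kA\le\eta$, and both players defect in the first $k$ rounds. ∎

### 3.2. Propagation of cooperation

Put $p_t:=\Pr(x_t(\emptyset)=C)$, and let $q_t$ be the probability that the root is quiet in game $t$.

**Lemma 2.** *We have $\sum_tp_t=\infty$. If $\gamma^2>\ell$, then $\liminf_tp_t$ is at least a positive constant that does not depend on $p$.*

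*Proof.* By (F4),

$$
1-q_t\le4^Lp_{t-1}.\tag{5}
$$

By (F2) and (F4), if $x_{s-1}(hv)=D$ for all $|v|\le L$, then $x_s(h)=D$. Hence the root is quiet in game $t$ if $x_0$ defects at all histories of length at most $tL$. So $q_t>0$ for all $t$. Also, (F1) and (F3) give $p_1\ge(1-p)pq_1>0$.

Let $t\ge2$. Suppose that $CC$ and $e_{t-1}$ are quiet in game $t-1$, that $DD$ is quiet in game $t$, and that $V_t(e_t)\ge w$. These conditions concern four disjoint subtrees. They imply $x_{t-1}(\emptyset)=D$ by (F2), and then $x_t(\emptyset)=C$ by (F3). Using (F1), we obtain

$$
p_t\ \ge\ q_tq_{t-1}^2\Pr(V_t(\emptyset)\ge w)\ \ge\ q_tq_{t-1}^2\,p_{t-1}.\tag{6}
$$

In particular, all $p_t$ are positive. If $\sum p_t$ were finite, (5) would give $\prod q_t>0$, and (6) would keep $p_t$ away from zero. This contradiction proves the first statement.

Now let $\gamma^2>\ell$, so that $w=\gamma$. By (F1), we also have $V_t(\emptyset)\ge w$ when $x_{t-1}(DD)=C$ and the histories $CC$ and $e_{t-1}$ are quiet in game $t-1$. By (F2), this event is disjoint from $\{x_{t-1}(\emptyset)=C\}$. Therefore

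$$
p_t\ge q_tq_{t-1}^2\,(1+q_{t-1}^2)\,p_{t-1}.\tag{7}
$$

By Lemma 1 there is $c_0\in(0,1]$, independent of $p$, with $q_t\ge c_0$ for large $t$. Hence $p_t\ge c_0^3p_{t-1}$ for large $t$. Put $\delta:=c_0^34^{-L}/8$.

If $t$ is large and $p_{t-1}\le\delta$, then $p_{t-2}\le4^{-L}/8$. So (5) gives $q_t,q_{t-1}\ge7/8$, and (7) gives $p_t\ge1.1\,p_{t-1}$. It follows that $p_t$ exceeds $\delta$ at some large time and never falls below $c_0^3\delta$ afterwards. ∎

### 3.3. Matching pennies inside the prisoner's dilemma

Consider the two alternating plays $\alpha:=(DC\ CD)^\infty$ and $\beta:=(CD\ DC)^\infty$. Their payoffs are

$$
U_1(\alpha)=U_2(\beta)=\frac{1-\gamma\ell}{1-\gamma^2},\qquad U_2(\alpha)=U_1(\beta)=\frac{\gamma-\ell}{1-\gamma^2}.
$$

These two numbers differ by $\Delta$. We shall derive non-convergence from the following condition.

**(H)** There is a player $i$ such that, for every $m$, the events "$V_s(\emptyset)\ge w$ for all $s\in[t,t+m]$ with $a(s)=i$" are persistent.

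**Lemma 3.** *If (H) holds, then $\alpha$ and $\beta$ are recurrent.*

*Proof.* Take $i=1$; the other case is symmetric. Impose the event in (H) on the subtree at $CD$, and let $CC$, $DC$ and $DD$ be quiet throughout $[t,t+m]$.

By (F2), player $2$ defects at the root in all even games of this interval. By (F3), player $1$ cooperates there in all odd games of $[t+1,t+m]$. So the first outcome is $CD$ in all games $s\in[t+2,t+m]$, and $V_s(\emptyset)\ge1\ge w$ when such an $s$ is even.

We can now impose this new persistent event on the subtree at $DC$ and repeat the argument with the players exchanged. After $k$ steps we have a persistent event on which the first $k$ outcomes alternate in all games of $[t+2k,t+m]$. The first outcome is $CD$ for odd $k$ and $DC$ for even $k$. Since $k$ and $m$ are arbitrary, the lemma follows. ∎

**Lemma 4.** *Let $\pi^\omega$ $(\omega\in\Omega)$ be recurrent plays, and let $G$ be the one-shot game with payoffs $r_i(\omega)+\gamma U_i(\pi^\omega)$. Suppose that, against each action of the opponent, each player's two payoffs in $G$ differ by more than $\varepsilon A$.*

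*Then, for every $m$, the following events are persistent: in every game $s\in[t,t+m]$, the play from each $\omega$ agrees with $\pi^\omega$ for $m$ rounds, and $x_s(\emptyset)$ is the best response in $G$ to $x_{s-1}(\emptyset)$.*

*If some player has a dominant action in $G$, and $\omega^*$ is the equilibrium of $G$, then $\omega^*\pi^{\omega^*}$ is recurrent.*

*Proof.* It suffices to consider large $m$. Impose on each subtree $\omega$ the event that defines the recurrence of $\pi^\omega$. By (2), $Q_s(\sigma,\emptyset)$ minus the corresponding payoff of $G$ lies in

$$
[-o(1),\ \gamma\varepsilon A+o(1)]\qquad(m\to\infty),\tag{8}
$$

uniformly in $s$ and $t$. Since $\varepsilon A-\gamma\varepsilon A=\varepsilon$, the best response in $G$ has a lead of more than $\varepsilon$ in $Q_s$, so it is chosen. If some player has a dominant action, the first outcome is $\omega^*$ in all games of $[t+2,t+m]$. ∎

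**Lemma 5.** *If (H) holds, then the events*

$$
x_t(\emptyset)\ne x_{t-2}(\emptyset)\qquad\text{and}\qquad V_t(\emptyset)-Q_t(x_{t-2}(\emptyset),\emptyset)\ge\eta
$$

*are persistent, and learning almost surely does not converge.*

*Proof.* By Lemma 3, we may use $\pi^{CD}=\alpha$ and $\pi^{CC}=\pi^{DC}=\pi^{DD}=\beta$ in Lemma 4. The best responses in $G$ are as follows.

| player | opponent's action | best response | lead |
|---|---|---|---|
| 1 | $D$ | $C$ | $\gamma\Delta-\ell$ |
| 2 | $C$ | $C$ | $\gamma\Delta-g$ |
| 1 | $C$ | $D$ | $g$ |
| 2 | $D$ | $D$ | $\ell$ |

Every lead is at least $4\eta>\varepsilon A$. Player $1$ wants to mismatch and player $2$ wants to match, so two consecutive best responses always reverse an action. Lemma 4 and (8) give the first statement.

By the reverse Fatou lemma, there is a probability $\rho>0$ that $x_t(\emptyset)\ne x_{t-2}(\emptyset)$ infinitely often. The $4^k$ histories of length $k$ carry independent copies of this event. So learning converges with probability at most $(1-\rho)^{4^k}$, for every $k$. ∎

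### 3.4. Case 1: $\gamma^2>\ell$

Lemma 2 provides a reward in a single game, whereas (H) needs a reward that lasts for many games. We obtain it by combining the rewards of independent subtrees.

**Lemma 6.** *If $\gamma^2>\ell$, then (H) holds.*

*Proof.* Let $B_t^m$ be the event that $V_{t+2j}(\emptyset)\ge\gamma$ for $j=0,\dots,m$. We show by induction on $m$ that these events are persistent. For $m=0$ this follows from (F1) and Lemma 2.

For the induction step, impose conditions on seven disjoint subtrees:

- the subtree at $DD\,e_{t-1}$ satisfies $B^m_{t+1}$;
- the subtree at $e_{t-1}$ satisfies $B^0_{t-1}$;
- the histories $CC$, $e_t$, $DD\,CC$, $DD\,e_t$ and $DD\,DD$ are quiet throughout $[t-2,t+2m+2]$.

The resulting events are persistent. We check that they imply $B_t^{m+1}$.

By (F2), player $a(t)$ defects at $\emptyset$ and at $DD$ in games $t-2,t,\dots,t+2m$. By (F3), $x_s(DD)=C$ for $s=t+1,t+3,\dots,t+2m+1$. By (F1), $V_{t+2j}(\emptyset)\ge\gamma$ for $j=1,\dots,m+1$.

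It remains to treat $j=0$. If $x_{t-1}(DD)=C$, then (F1) applies again. Otherwise $x_{t-1}(DD)=x_{t-2}(DD)=D$, so

$$
V_{t-1}(DD)\le\gamma V_{t-1}(DD\,DD)+\varepsilon\le2\eta.
$$

Then (F3) gives $x_{t-1}(\emptyset)=C$, and hence $V_t(\emptyset)\ge1$. ∎

*Proof of Theorem 1.* Parts (a) and (b) follow from Lemmas 5 and 6 and property (I). The lower bound on the probability is a finite product of bounds from Lemmas 1 and 2, so it does not depend on $p$.

For (c), learning is exact, so $V_t(h)$ is the learner's payoff in the play from $h$. There are countably many eventually periodic plays. It therefore suffices to fix a play $\pi=\omega_0\omega_1\cdots$ and show that the probability $\rho$ of convergence to $\pi$ is zero.

Suppose that $\rho>0$. Write $h_k:=\omega_0\cdots\omega_{k-1}$ and $\pi_k:=\omega_k\omega_{k+1}\cdots$. Convergence to $\pi$ implies that the play from $h_k$ converges to $\pi_k$. By (I), the play from any given history converges to $\pi_k$ with probability at least $\rho$.

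For infinitely many $k$ we define an event $E_k$ that is incompatible with convergence to $\pi$.

*Suppose that $\omega_k\ne DD$ for infinitely many $k$.* For each such $k$, choose a player who cooperates in $\omega_k$, and let $\omega_k'$ be the outcome in which she defects instead. Let $E_k$ be the event that the play from $h_k\omega_k'$ converges to $\pi_{k+1}$. It has probability at least $\rho$. If the play also converged to $\pi$, the difference of her two continuation values at $h_k$ would tend to zero. She would then eventually defect there, a contradiction.

*Suppose that $\omega_k=DD$ for all large $k$.* For those $k$, let $E_k$ be the event that $V_t(h_k\,CD)\ge1$ for infinitely many odd $t$. It has probability at least $\liminf p_t>0$. If the play also converged to $\pi$, then $V_t(h_k\,DD)\to0$, and player $2$ would eventually defect at $h_k$. By (F3), player $1$ would cooperate there infinitely often, a contradiction.

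In both cases the events $E_k$ concern disjoint subtrees and have probabilities bounded below. Almost surely one of them occurs, which contradicts $\rho>0$. ∎

### 3.5. Case 2: $\gamma$ close to $1$

For very patient players, learning eliminates none of the periodic plays of the folk theorem.

**Theorem 2.** *Suppose that $T+S>2P$. Let $\pi$ be a periodic play whose average payoff exceeds $P$ for both players, for example $(CC)^\infty$. There is $\gamma_0<1$ such that, for all $\gamma>\gamma_0$ and $p\in(0,1)$, both $\pi$ and $(DD)^\infty$ are recurrent.*

*Proof.* Here $\ell<1$, so (3) holds for $\gamma$ near $1$. The plays $(DD)^\infty$ and $\alpha$ are recurrent by Lemmas 1, 3 and 6. Since $V_t\ge0$, every recurrent play gives nonnegative payoffs to both players.

Let $\pi'$ be recurrent. Use Lemma 4 with $\pi'$ after one outcome and $(DD)^\infty$ after the other three. In each of the following cases a defecting player has a dominant action:

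- $DD\,\pi'$ is recurrent;
- $CD\,\pi'$ is recurrent if $\gamma U_1(\pi')>\ell$;
- $DC\,\pi'$ is recurrent if $\gamma U_2(\pi')>\ell$.

Start from $\alpha$, for which $\gamma U_1(\alpha)>\ell$, and prepend $DC$ as long as $\gamma U_2>\ell$. Each step lowers $U_2$ by at least $\ell$ and does not lower $U_1$. We arrive at a recurrent play $\alpha^*$ with $\gamma U_1(\alpha^*)>\ell\ge\gamma U_2(\alpha^*)$.

Now let $\pi'$ be recurrent with

$$
\gamma U_i(\pi')>g+\ell\qquad(i=1,2).\tag{9}
$$

Use Lemma 4 with $\pi'$ after $CC$, with $\alpha^*$ after $CD$, and with $(DD)^\infty$ otherwise. Cooperation is strictly dominant for player $1$, and player $2$ strictly prefers to match. So $CC\,\pi'$ is recurrent. Thus, under (9), $\omega\pi'$ is recurrent for every $\omega\in\Omega$.

Write $\pi=\omega_0\omega_1\cdots$, and let $\bar r_i>0$ be its average payoffs. Since $\pi$ has finitely many shifts, as $\gamma\to1$,

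$$
(1-\gamma)\,U_i(\omega_j\cdots\omega_{k-1}\alpha)=(1-\gamma^{k-j})\,\bar r_i+\gamma^{k-j}\,\frac{1-\ell}{2}+o(1)
$$

uniformly in $0\le j\le k$. For $\gamma$ near $1$, all these plays satisfy (9). By downward induction on $j$, the play $\omega_0\cdots\omega_{k-1}\alpha$ is recurrent for every $k$. Hence $\pi$ is recurrent. ∎

### 3.6. Case 3: $\gamma^2\le\ell<\gamma$

In this range we do not decide whether learning converges. We can still exclude every equilibrium that contains cooperation.

**Theorem 3.** *Suppose that (4) holds, and let $p\in(0,1)$. The probability that learning converges to a limit other than mutual All-$D$ is zero. The expected number of games in which the learner opens with $C$ is infinite.*

*Proof.* The second statement is Lemma 2. Suppose that the first fails. There are countably many histories, so for some $h$ and some player, with positive probability that player cooperates at $h$ in all late games. By (I), the same holds at the root. By (F1), condition (H) then holds for the other player. By Lemma 5, learning almost surely does not converge, a contradiction. ∎

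### 3.7. Case 4: $\gamma<\ell$

We now drop assumption (4). The next theorem shows that the bound $\gamma>\ell$ in Theorem 3 cannot be lowered. It covers every $\gamma$ when $T+S\le2P$. So in those games, Theorem 1(a) cannot hold for all $p$.

**Theorem 4.** *If $\gamma<\ell$, then for all sufficiently small $p$ we have $p_t\le2^{-t}$ for all $t$, and learning almost surely converges to mutual All-$D$.*

The proof rests on a deterministic lemma.

**Lemma 7.** *Let $\gamma<\ell$. There is $k\ge1$ with the following property, for every initial strategy. Suppose that $t\ge k$ and $x_t(\emptyset)=C$. Let $Y$ be the set of histories $h$ with $|h|\le k$ such that $x_s(h)=C$ for some $s\in[t-k,t-1]$. Then at least one of the following holds:*

*(i) $Y$ contains two histories, neither of which is a prefix of the other;*

*(ii) for some $h\in Y\cup\{\emptyset\}$, an element of $Y$ begins with $h\,CC$.*

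*Proof.* Suppose that there is a counterexample for every $k$. Pass to a subsequence on which the parity of $t$ is fixed, shift time so that $t=0$, and take a pointwise limit by a diagonal argument. Values are continuous in the opponent's strategy because of discounting.

We obtain strategies $(x_s)_{s\le0}$ with $x_0(\emptyset)=C$. Each is optimal against its predecessor at every history, with arbitrary tie-breaking. The set $Y:=\{h: x_s(h)=C\text{ for some }s\le-1\}$ satisfies neither (i) nor (ii).

Call $h$ *live* if some element of $Y$ begins with $h$. If $h$ is not live, then $V_s(h)=0$ for all $s\le0$. Since (i) fails, every history has at most one live child. Define

$$
W_i(h):=\sup\{V_s(h): s\le0,\ a(s)=i\},\qquad \Sigma:=\sup_h\,\bigl(W_1(h)+W_2(h)\bigr).
$$

If $h\notin Y$, the opponent always defects at $h$. Since at most one child is live, $W_1(h)+W_2(h)\le\gamma\Sigma$.

If $h\in Y$, then $h\,CC$ is not live, so $C$ is never optimal against $C$ at $h$. Some player, say player $1$, therefore cooperates against $D$ at $h$. This requires $\gamma W_1(h\,CD)\ge\ell$. So $h\,CD$ is the live child, and player $2$ never cooperates at $h$. Equation (1) gives

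$$
W_1(h)\le-\ell+\gamma W_1(h\,CD),\qquad W_2(h)\le1+\gamma W_2(h\,CD).
$$

Together, the two cases give $\Sigma\le\max\{0,1-\ell\}/(1-\gamma)<1$. On the other hand, $CC$ is not live and $x_0(\emptyset)=C$. This requires $\Sigma\ge\ell/\gamma>1$, a contradiction. ∎

*Proof of Theorem 4.* Choose $L\ge1$ with $\gamma^LA<\min\{g,\ell\}$. By (1), if $s\ge1$ and $x_s(h)=C$, then $x_{s-1}(hv)=C$ for some $v$ with $1\le|v|\le L$. If moreover $x_{s-1}(h)=D$, then $v$ can be taken to begin with $CD$ or $DC$. In particular, $p_s\le4^{L+1}p_{s-1}$.

Let $t\ge k$, and put $F_t:=\sum_{s<t}p_s$ and $f_t:=\sum_{s=t-k}^{t-1}p_s$. A given pair of histories witnesses (i) with probability at most $f_t^2\le F_tf_t$, by (I).

Consider a given pair $h,h'$ witnessing (ii), where $h'$ begins with $h\,CC$. Look at the first game $s\le t$ with $x_s(h)=C$. Either $s=0$, or $x_{s-1}(hv)=C$ for some $|v|\le L$ beginning with $CD$ or $DC$. So $x_0(h)=C$, or one of these histories $hv$ carries a $C$ before game $t$. This event has probability at most $4^{L+1}F_t$ and is independent of the subtree at $h\,CC$. Hence the pair contributes at most $4^{L+1}F_tf_t$.

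Summing over the finitely many pairs gives

$$
p_t\le KF_tf_t\qquad(t\ge k),
$$

where $K$ does not depend on $p$. Put $B:=(2\cdot4^{L+1})^k$. Then $p_t\le Bp\,2^{-t}$ for $t<k$. If this bound holds before some time $t\ge k$, then

$$
p_t\le K\cdot2Bp\cdot Bp\,2^{k+1-t}\le Bp\,2^{-t},
$$

provided that $2^{k+2}KBp\le1$. For small $p$ we also have $Bp\le1$. The Borel–Cantelli lemma, applied at every history, completes the proof. ∎

### 3.8. Summary

In the donation game, $(R,S,T,P)=(b-c,-c,b,0)$ with $b>c>0$. The ratios $g$, $\ell$ and $(T-R)/(R-S)$ all equal $c/b$. Table 1 collects our results for this game, including those of Appendix A.

| discount factor | initial strategy | behavior | theorem |
|---|---|---|---|
| $\gamma\le c/(b+c)$ | any deterministic strategy | converges | 6 |
| $\gamma>c/(b+c)$ | a suitable finite automaton | cycles | 6 |
| $\gamma<c/b$ | random, small $p$ | almost surely converges to All-$D$ | 4 |
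| $\gamma>c/b$ | random, any $p$ | almost surely has no limit other than All-$D$ | 3 |
| $\gamma>\sqrt{c/b}$ | random, any $p$ | almost surely does not converge | 1 |

*Table 1. Exact learning with unbounded memory in the donation game.*

The two conditions in (3) have simple meanings. A promised favor is worth paying for one round in advance if $\gamma>\ell$, and two rounds in advance if $\gamma^2>\ell$. In the latter case, each isolated cooperative move induces at least two in the next game, so cooperation cannot die out.

A lasting supply of cooperation then produces both phases of the alternating play. Independence eventually places them next to each other as in Lemma 5. There the exploiting player prefers to cooperate, in order to obtain the better phase, exactly when $\gamma>(T-R)/(R-S)$. The same threshold appears in the analysis of Tit-for-Tat in Ref. [2].

## 4. Results for finite memory

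A memory-$n$ strategy is a table indexed by the states $z\in\Omega^n$. We write $zv$ for the state reached from $z$ after the word $v$. The entries of the initial table are independent, and each is $C$ with probability $p$.

In each game, the learner performs $N$ iterations of the Bellman operator, starting from zero. She then acts greedily, with ties resolved in favor of $D$. Her action values are within $\gamma^NA$ of the optimal ones.

**Theorem 5.** *Suppose that (3) holds. Fix $p\in(0,1)$ and $N$ with $\gamma^NA\le\varepsilon_0$. There is $t_0$ such that, with probability tending to $1$ as $n\to\infty$, the learner changes at least a fraction $c_*/2$ of her table in every game $t$ with $t_0\le t\le n/(3N)$.*

*Proof.* First apply the same rule on the tree of histories. Its action values lie in $[Q_t-\gamma^NA,\,Q_t]$, so it is $\varepsilon_0$-learning. Theorem 1(b) therefore holds for it from some game $t_0$ on.

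Put $d:=\lfloor n/3\rfloor$. For $t\le n/(3N)$, the action $x_t(z)$ depends only on the entries $x_0(zv)$ with $|v|\le d$. Call $z$ *good* if these states $zv$ are all distinct. At a good state, $(x_s(z))_{s\le t}$ has the same law as the process at the root of the tree.

Distinct words of equal length at most $d$ lead to distinct states. If words of lengths $i<j\le d$ lead to the same state, then $z_{i+k}=z_{j+k}$ for $k=1,\dots,n-j$. These equations hold for a fraction $4^{j-n}$ of the states. So the fraction of states that are not good is at most $(d+1)^24^{d-n}$.

Let $\phi_t$ be the fraction of states with $x_t(z)\ne x_{t-2}(z)$. We have shown that $\mathbb E\phi_t\ge c_*-o(1)$, uniformly in the stated range of $t$.

Within $d$ steps, each state reaches at most $4^{d+1}$ states and is reached from at most $4^{d+1}$ states. So each indicator in $\phi_t$ is independent of all but at most $4^{2d+2}$ of the indicators. Hence

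$$
\operatorname{Var}\phi_t\le4^{2d+2-n}\le16\cdot4^{-n/3}.
$$

Chebyshev's inequality and a union bound over at most $n$ games complete the proof. ∎

## 5. Conclusion

With memory one, mutual reinforcement learning selects among a few equilibria. We have shown that, with unbounded memory and a random start, patient learners almost surely select none when $2P<T+S<2R$. Defection is undone by the growth of rare cooperation. Lasting cooperation generates continuation games that have no pure equilibrium.

Several problems remain open:

(i) We have not decided convergence for $\gamma^2\le\ell<\gamma$, or for the uniform start when $T+S\le2P$.

(ii) The constant $c_*$ given by our proof is very small. We know that a given history is revised infinitely often with positive probability, but not whether this probability is one.

(iii) Theorem 5 describes a transient of length proportional to $n$. It does not determine the behavior as $t\to\infty$ for fixed $n$.

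## Appendix A. Convergence from every initial strategy

Here the initial strategy is an arbitrary deterministic strategy, and learning is exact.

**Theorem 6.** *Learning converges from every initial strategy if and only if*

$$
\frac{\gamma}{1-\gamma}\le\max\{g,\ell\}\qquad\text{and}\qquad\frac{\gamma}{1-\gamma^2}\le\ell.
$$

*Otherwise it has a cycle of period four whose strategies are automata with at most nine states.*

For the payoffs $(R,S,T,P)=(4,0,6,1)$ of Ref. [2], the condition is $\gamma\le(\sqrt{29}-5)/2\approx0.193$. In the donation game it is $\gamma\le c/(b+c)$. Cycles thus begin below the value $c/b$ at which cooperative equilibria appear [16]. The following four cases prove the theorem.

### A.1. The case $\gamma A\le\ell$

By (1), no learner cooperates against $D$. At each history, the sequence $x_t(h)$ is either always $C$ or eventually always $D$. So learning converges.

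### A.2. The case $\gamma A\le g$ and $\gamma/(1-\gamma^2)\le\ell$

By (1), no learner cooperates against $C$. Put $M_t:=\sup_hV_t(h)$. Let $k_t$ be the supremum, over $h$, of the number of initial rounds in which the opponent cooperates in the play from $h$ in game $t$. Define the increasing sequence

$$
\mu_k:=\frac{(1-\gamma^k)A}{1-\gamma^{k+1}}\qquad(k\ge0).
$$

Let $t\ge2$, and suppose that the opponent cooperates in the first $k\ge1$ rounds from $h$. Both $x_t$ and $x_{t-2}$ defect at these $k$ histories. So the play from $h$ in game $t-1$ begins with the same $k$ outcomes. Since cooperation at $h$ was strictly preferred in that game,

$$
0<V_{t-1}(h)\le-\ell(1-\gamma^k)A+\gamma^kM_{t-1}.
$$

Hence $k_t$ is finite, and

$$
\mu_k<\frac{\gamma^k}{\ell(1-\gamma^{k+1})}\,M_{t-1}\le\frac{\gamma}{\ell(1-\gamma^2)}\,M_{t-1}\le M_{t-1}.
$$

On the other hand, if the opponent cooperates in exactly $k\ge0$ initial rounds from $h$, then $V_t(h)\le(1-\gamma^k)A+\gamma^{k+1}M_t$. Taking the supremum over $h$ gives $M_t\le\mu_{k_t}$.

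For $t\ge3$ with $k_t\ge1$, we conclude that $\mu_{k_t}<\mu_{k_{t-1}}$, and so $k_t<k_{t-1}$. Therefore $k_t=0$ for some $t$. Then $x_{t-1}$ is All-$D$, and so are all later strategies.

### A.3. The case $\gamma A>\max\{g,\ell\}$

Take states $X_j$, with $j$ modulo $4$, and an absorbing state $Z$ in which every strategy defects. The initial state is $X_0$. From $X_j$, the outcomes $e_{j-1}$, $CC$, $e_j$ and $DD$ lead to $X_j$, $X_{j-1}$, $X_{j-2}$ and $Z$, respectively. Let $x_t$ cooperate in $X_j$ exactly when $t-j\equiv-2$ or $-1$.

Substitution shows that the following values, together with $V_t(Z)=0$, solve (1).

| $t-j$ | $-2$ | $-1$ | $0$ | $1$ |
|---|---|---|---|---|
| $Q_t(C,X_j)$ | $\gamma A-\ell$ | $1-g+\gamma A$ | $1-g$ | $-\ell$ |
| $Q_t(D,X_j)$ | $0$ | $1$ | $A$ | $0$ |

So each $x_t$ is the unique optimal strategy against $x_{t-1}$, and $x_{t+2}\ne x_t$.

### A.4. The case $\gamma/(1-\gamma^2)>\ell$

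Take states $X_j$ and $X_j'$, with $j$ modulo $4$, together with $Z$. The initial state is $X_0$. The outcome $e_{j-1}$ leads from both $X_j$ and $X_j'$ to $X_{j-1}'$. The outcome $DD$ leads from $X_j'$ to $X_{j+1}$. All other transitions lead to $Z$. Let $x_t$ cooperate in $X_j$ and $X_j'$ exactly when $t-j\equiv-1$.

With $M:=1/(1-\gamma^2)$, the solution of (1) in these two states is as follows.

| $t-j$ | $-2$ | $-1$ | $0$ | $1$ |
|---|---|---|---|---|
| $Q_t(C,\cdot)$ | $-\ell$ | $\gamma M-\ell$ | $1-g$ | $-\ell$ |
| $Q_t(D,\cdot)$ | $0$ | $0$ | $1+\gamma^2M=M$ | $0$ in $X_j$, and $\gamma M$ in $X_j'$ |

Again each $x_t$ is the unique optimal strategy against $x_{t-1}$, and the sequence has period four. ∎
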